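# The Exact Convergence Rate of the Conditional Descent Method at First-Order Bang-Singular Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional descent (Frank-Wolfe) method for nonlinear, possibly nonconvex, optimal control problems with a two-point control set and no state constraints. Suppose that a subsequence of the relaxed controls generated with the steps $2/(k+2)$ converges to an extremal with finitely many bang and singular arcs, interior on the singular arcs and satisfying a coercivity condition of Goh type. We prove that the whole sequence converges, that the cost error is $O(k^{-3/2+\varepsilon})$, and that the weights of the relaxed controls converge in $L^1$ at the rate $O(k^{-1/2+\varepsilon})$, for every $\varepsilon>0$. Both exponents are optimal. On a convex problem with one control parameter, no rule for choosing steps in $[0,1)$ improves them, unless the initial control is already optimal on the bang arc.

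**Keywords:** Optimal control, relaxed controls, conditional descent method, singular arcs, convergence rate.

**Mathematics Subject Classification:** 49M

## 1 Introduction

Chryssoverghi, Coletsos and Kokkinis [7] solve nonconvex control problems by a conditional descent method in the space of relaxed controls, an approach that goes back to Warga [16]. They prove that weak star limits of subsequences are extremal. Their computations suggest more, since the computed weights approximate the optimal weights themselves. We determine the speed and the mode of convergence in the case for which relaxed controls are needed, namely when the limit is non-classical on some interval. Such an interval is a singular arc: the Hamiltonian has several minimizers there.

For convex problems the general bound on the cost error is $O(1/k)$ [10]. The faster rates of Dunn [9] and of Kunisch and Walter [13] require a growth condition on the linearized cost, which fails on a singular arc. The $o(1/k)$ result of Pokutta [14] assumes a dual sharpness property of the feasible set. For polytopes, Bach [4] and Wirth, Kerdreux and Pokutta [17] obtain $O(k^{-2})$ with predetermined steps, although line search is limited to essentially $1/k$ [6]. These two results use a ball around the solution in the optimal face. A singular arc gives an infinite-dimensional face with no such ball in the norm of the second variation. The same obstacle arises in kernel herding [5], where [17] treats one explicitly solvable case.

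We consider nonlinear systems with two modes, and extremals with finitely many arcs whose singular arcs are of order one. Under the assumptions (A1) and (A2) of Section 2, we show that the cost converges with exponent $3/2$ and the controls converge in $L^1$ with exponent $1/2$, up to an arbitrarily small loss (Theorem 3.1). The estimates hold for the last iterate and allow junctions between bang and singular arcs. On an example, such a junction prevents every step rule from doing better, and the Armijo rule of [7] attains no exponent above $1$ (Theorem 4.1). Several inputs, arcs of higher order and state constraints are not treated, except that equality constraints with a fixed quadratic penalty may be included in the cost.

Several tools are borrowed: Goh's transformation [11], [2], the duality between conditional gradient and subgradient methods [3], the last-iterate argument of Shamir and Zhang [15], and Kato's inequality [12]. Smooth auxiliary potentials, such as Moreau envelopes, are used for subgradient methods in [8] and [1]. The main new step is a comparison of such potentials at different time scales (Lemmas 3.2-3.4).

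## 2 The relaxed problem and its bang-singular extremals

Let $I=[0,T]$ and $U=\{-1,1\}$. The state equation and the cost are
$$y'=f_0(y)+w f_1(y),\quad w(t)\in U,\quad y(0)=y^0+Ep,\qquad G=\bar g(y(T)).$$
Here $E$ is a matrix and $p\in[-1,1]^\nu$ is a control parameter, absent if $\nu=0$. Time dependence and integral costs are included by adding state variables. The data are $C^\infty$, and all relaxed trajectories are assumed to exist on $I$ and to stay in one bounded set. We may therefore take $f_0,f_1$ with compact support.

A relaxed control $\frac{1+v(t)}2\delta_1+\frac{1-v(t)}2\delta_{-1}$ acts by replacing $w$ with $v(t)\in[-1,1]$. We regard the $p_i$ as the values of $v$ on a set $P$ of $\nu$ extra points of mass one, and write $\langle\cdot,\cdot\rangle$ for the $L^2$ product on $I\cup P$. The set $R$ of measurable $v:I\cup P\to[-1,1]$ is compact in the weak star topology, which is metrized by $\max_t|\int_0^t(v-\tilde v)|+|p-\tilde p|$.

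The gradient of $G$ is the switching function $\sigma[v]$. It equals $zf_1(y)$ on $I$ and $z(0)E$ on $P$, where $z$ is the adjoint state. Fix $v^*\in R$ and put $\sigma^*=\sigma[v^*]$.

**(A1)** The zeros of $\sigma^*$ in $I$ consist of a nonempty finite union $S$ of disjoint closed intervals of positive length, and of finitely many simple zeros in $(0,T)$. Also $\sigma^*=0$ on $P$. The control $v^*$ is smooth on each interval of $S$, satisfies $|v^*|<1$ on $S\cup P$, and equals $-\operatorname{sgn}\sigma^*$ on $B:=I\setminus S$.

Let $\Omega(e,\tilde e)=\langle Ae,\tilde e\rangle$ be the second derivative of $G$ at $v^*$, and $\Omega(e)=\Omega(e,e)$. We identify a variation $e$ with the pair $(Y,\eta)\in\mathcal Y:=L^2(I)\times\mathbb R^{1+\nu}$, where $Y(t)=\int_0^te$ and $\eta=(Y(T),e|_P)$. On $\mathcal Y$ we use the norms
$$\|e\|_*^2=\|Y\|_{L^2}^2+|\eta|^2,\qquad |e|_-=\max_t\Big|\int_0^tY\Big|+|\eta|.$$

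**(A2)** There are $c>0$ and a neighborhood $O$ of the zero set of $\sigma^*$ in $I$ such that $\Omega(e)\ge c\|e\|_*^2$ for all $e$ supported in $O\cup P$.

The symbol $\lesssim$ denotes an inequality up to a constant. Constants may depend on the problem, on the sequence of iterates and on $\varepsilon$, but not on the indices, scales or thresholds introduced below.

**Lemma 2.1** Suppose that (A1) holds.

(i) There are a Lipschitz function $\kappa$, smooth on each interval of $S$, and linear maps $(Y,\eta)\mapsto\xi,\xi^0$ on $\mathcal Y$, with $\|\xi\|_{W^{1,\infty}}+|\xi^0|\lesssim|e|_-$, such that
$$(Ae)'=-\kappa Y-\xi,\qquad (Ae(T),Ae|_P)=\xi^0.$$
The form $\Omega$ extends to the symmetric form $\int_I(\kappa Y+\xi)\tilde Y+\xi^0\cdot\tilde\eta$ on $\mathcal Y$. Moreover $\|\xi\|_{W^{3,\infty}(S)}\lesssim\|e\|_\infty$.

(ii) If $v^*+e\in R$, the remainder $\rho=\sigma[v^*+e]-\sigma^*-Ae$ satisfies
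$$\|\rho\|_\infty+\|\rho'\|_{L^1}\lesssim\|e\|_*^2,\qquad |\rho'|+|\rho''|\lesssim Y^2+\|e\|_*^2+(|Y|+\|e\|_*)|e|.$$

(iii) The map $v\mapsto\sigma[v]$ is continuous from $R$ to the uniform norm, and Lipschitz from $L^\infty$ to $W^{2,\infty}(I)\times\mathbb R^\nu$.

**Proof.** Let $\Phi_V$ be the flow of $f_1$, let $V(t)=\int_0^tv$, and write $y=\Phi_V(q)$. Then $q'=\tilde f(q,V)$ with $\tilde f$ smooth, and $G=\bar g(\Phi_{V(T)}(q(T)))$. This is a control problem with control $V$ and parameter $\theta=(V(T),p)$. Let $\zeta$ be its adjoint state, $Z=(q,\zeta)$ and $\mathcal H=\zeta\tilde f(q,V)$. By the chain rule, $(\sigma(T),\sigma|_P)$ is the gradient in $\theta$, and
$$\sigma'=-\mathcal H_V(Z,V),\qquad \sigma''=-\{\mathcal H_V,\mathcal H\}(Z,V)-\mathcal H_{VV}(Z,V)\,v, \tag{2.1}$$
where the braces denote the Poisson bracket. This gives (iii).

Linearize at $v^*$, and set $\kappa=\mathcal H_{VV}$ and $\xi=\mathcal H_{VZ}\,\delta Z$. The linearized equations for $\delta Z$ contain $Y$ with Lipschitz coefficients. Variation of constants and one integration by parts give $\|\delta Z\|_\infty\lesssim|e|_-$, which also bounds $\xi^0$.

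In $\xi'$ the coefficient of $Y$ is $\mathcal H_{Vq}\mathcal H_{\zeta V}-\mathcal H_{V\zeta}\mathcal H_{qV}=0$. So $\xi'$ is $\delta Z$ times a bounded coefficient, which is smooth on $S$. Since $\|\delta Z\|_{W^{2,\infty}(S)}\lesssim\|e\|_\infty$, (i) follows.

Finally, Gronwall's inequality gives $\|Z-Z^*-\delta Z\|_\infty\lesssim\|e\|_*^2$. Taylor's formula, applied to (2.1) and to the gradient in $\theta$, gives (ii). ∎

From now on (A1) and (A2) hold. Testing (A2) with rapidly oscillating $Y$ shows that $\kappa>0$ on $S$, which is the strict Kelley condition. By (2.1), $(\sigma^*)''$ then has a nonzero jump at each junction. Hence the set $\{t\in B:|\sigma^*|<\lambda\}$ has measure $O(\sqrt\lambda)$. For $v^*+e\in R$ it follows that
$$\|e\|_{L^1(B)}^3\lesssim\int_B|\sigma^*||e|=\langle\sigma^*,e\rangle. \tag{2.2}$$

Let $\mathcal Y_0$ be the closure of $L^2(S\cup P)$ in $\mathcal Y$. It consists of the pairs for which $Y$ is constant on each component of $B$, the constant being $0$ on a component containing $0$, and the first entry of $\eta$ on a component containing $T$.

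If $\sigma^*$ has no zeros in $B$, then (A2) is equivalent to the coercivity of $\Omega$ on $\mathcal Y_0$, which is the usual second order condition [2]. Indeed, let $O$ be the $\delta$-neighborhood of $S$, and move the mass of $e$ in $O\setminus S$ to the nearest end of $S$. This splits $e$ into an element of $\mathcal Y_0$ and a pair $(N,0)$ with $N$ supported in $O\setminus S$. For small $\delta$ we have $\kappa\ge c$ there, and the cross terms and the nonlocal part of $\Omega(N,0)$ carry a factor $\sqrt\delta$.

**Lemma 2.2** If $e$ is supported in $O\cup P$ and $v^*+e\to v^*$ in $R$, then
$$G(v^*+e)-G(v^*)=\langle\sigma^*,e\rangle+(\tfrac12+o(1))\Omega(e),\qquad \langle\sigma[v^*+e],e\rangle=\langle\sigma^*,e\rangle+(1+o(1))\Omega(e).$$
Moreover, $v^*$ is a strict local minimizer of $G$ in $R$.

**Proof.** Integration by parts gives $|\langle\rho,e\rangle|\lesssim\|e\|_*^2(\|Y\|_\infty+|\eta|)=o(\Omega(e))$. This is the second formula. Applying the same estimate along the segment from $v^*$ to $v^*+e$ gives the first.

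For a general $v$ near $v^*$, write $v=v^*+e+\tilde e$ with $e$ as above and $\tilde e$ supported in $I\setminus O$. There $|\sigma^*|\ge c$. So $\|\tilde e\|_{L^1}$ is small, and Lemma 2.1(iii) gives $G(v)-G(v^*+e)\gtrsim\|\tilde e\|_{L^1}$. ∎

**Lemma 2.3** If $u\in L^2(S\cup P)$, then $\|Au\|_\infty\lesssim|u|_-\lesssim\sup_{S\cup P}|Au|$.

**Proof.** The first inequality follows from Lemma 2.1(i), after integrating $\kappa Y$ by parts.

For the second, let $\ell$ be the functional $\int_0^tY$ or an entry of $\eta$. By coercivity there is $(W,\tilde\eta)\in\mathcal Y_0$, bounded uniformly in $t$, that represents $\ell$ on $\mathcal Y_0$ through $\Omega$. Testing with functions supported in $S$ shows that $\kappa W+\xi[W,\tilde\eta]$ equals $1_{[0,t]}$ or $0$ on $S$. Hence $W$ has uniformly bounded variation.

Now $\ell(u)=-\int_I(Au)'W+\xi^0[u]\cdot\tilde\eta$. After integration by parts, this is the integral of $Au$ against a uniformly bounded measure. By the description of $\mathcal Y_0$, that measure is carried by $S\cup P$. ∎

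## 3 The conditional descent method and its rate of convergence

The following is Algorithm 2 of [7], without penalties and with the predetermined steps of [10].

**Algorithm**

*Step 1.* Set $k:=0$ and choose $v_0\in R$.

*Step 2.* Compute $\sigma_k:=\sigma[v_k]$. Choose a measurable $\bar v_k:I\cup P\to\{-1,1\}$ with $\bar v_k=-\operatorname{sgn}\sigma_k$ wherever $\sigma_k\ne0$.

*Step 3.* Set $\alpha_k:=2/(k+2)$.

*Step 4.* Set $v_{k+1}:=(1-\alpha_k)v_k+\alpha_k\bar v_k$, $k:=k+1$, and go to Step 2.

**Theorem 3.1** Let $v^*$ satisfy (A1) and (A2), and suppose that some subsequence of $(v_k)$ converges to $v^*$ in $R$. Then the whole sequence converges, and for every $\varepsilon>0$, as $k\to\infty$,

(i) $0\le G(v_k)-G(v^*)=O(k^{-3/2+\varepsilon})$;

(ii) $\|v_k-v^*\|_{L^1(I\cup P)}=O(k^{-1/2+\varepsilon})$.

If $G$ is convex, the assumption on a subsequence holds for every $v_0$.

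The directions $\bar v_k$ do not converge on $S$, and each step can add an error of order $\alpha_k^2$ to the cost. The proof shows that little of this error reaches the short time scales, while the part on long time scales is controlled by $\sigma_k$.

We use repeatedly that
$$a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k\quad\text{implies}\quad (k+1)(k+2)a_{k+1}\le k(k+1)a_k+2(k+1)b_k. \tag{3.1}$$

**Lemma 3.1** The whole sequence converges to $v^*$. Put
$$e_k=(v_k-v^*)1_{O\cup P},\qquad g_k=v^*-\bar v_k,\qquad \Delta_k=\langle\sigma^*,e_k\rangle+\Omega(e_k)+k^{-2}.$$
For $k$ at least some $k_0\ge2$, we have $e_{k+1}=(1-\alpha_k)e_k-\alpha_kg_k$ and
$$0\le G(v_k)-G(v^*)\lesssim\Delta_k\lesssim\frac1k,\qquad \|\sigma_k\|_{L^1(S\cup P)}\lesssim\frac{\log k}k. \tag{3.2}$$
The remainder $\rho_k=\sigma_k-\sigma^*-Ae_k$ satisfies Lemma 2.1(ii) with $\Delta_k$ in place of $\|e_k\|_*^2$.

**Proof.** By Lemma 2.1(iii),
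$$G(v_{k+1})\le G(v_k)+\alpha_k\langle\sigma_k,\bar v_k-v_k\rangle+C\alpha_k^2\le G(v_k)+C\alpha_k^2. \tag{3.3}$$
On any small closed annulus around $v^*$, the minimum of $G$ exceeds $G(v^*)$, by Lemma 2.2 and compactness. Since $\alpha_k\to0$ and $\sum\alpha_k^2<\infty$, a late iterate close to $v^*$ has no successor in or beyond this annulus. Thus $v_k\to v^*$.

Consequently $g_k=0$ on $I\setminus O$ for large $k$, and $v_k-v^*-e_k=O(k^{-2})$ uniformly. This gives the recursion for $e_k$ and the statement on $\rho_k$.

Put $d_k=G(v_k)-G(v^*)$ and
$$\Gamma_k=\langle\sigma_k,g_k\rangle=\langle|\sigma_k|+v^*\sigma_k,1\rangle\gtrsim\|\sigma_k\|_{L^1(S\cup P)}.$$
By Lemma 2.2, $0\le d_k\lesssim\Delta_k\lesssim d_k+k^{-2}$ and $\langle\sigma_k,v_k-v^*\rangle\ge d_k-Ck^{-2}$. So (3.3) gives $d_{k+1}\le(1-\alpha_k)d_k-\alpha_k\Gamma_k+C\alpha_k^2$. By (3.1), $\Delta_k\lesssim1/k$ and $\sum_{j\le k}j\Gamma_j\lesssim k$.

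To bound $\Gamma_k$ itself we follow [15]. Let $k/2\le j\le i\le k$. Since $\langle\sigma_j,g_i\rangle\le\Gamma_j$ and $\Delta_i,\Delta_j\lesssim1/k$,
$$\Omega(g_i+e_i,e_i-e_j)\ge\Gamma_i-\Gamma_j-C/k.$$
Hence $\Omega(e_{i+1}-e_j)\le\Omega(e_i-e_j)-2\alpha_i(\Gamma_i-\Gamma_j-C/k)$. Summing over $i$ shows that the $\alpha$-weighted mean $m_j$ of $\Gamma_j,\dots,\Gamma_k$ is at most $\Gamma_j+C/k$. Therefore
$$m_{j+1}-m_j=\frac{\alpha_j(m_j-\Gamma_j)}{\sum_{i=j+1}^k\alpha_i}\lesssim\frac1{k(k-j)}.$$
As $m_{\lceil k/2\rceil}\lesssim1/k$ and $m_k=\Gamma_k$, we obtain $\Gamma_k\lesssim(\log k)/k$. ∎

On each interval of $S$ we now use the variable $s$ defined by $ds=\kappa\,dt$. Put $\omega=1/\kappa$ on $S$ and $\omega=1$ on $P$. Lemma 2.1(i) gives
$$-(Ae)_{ss}=\omega e+\tilde\xi[e],\qquad \tilde\xi[e]:=(\omega\xi)_s,\qquad|\tilde\xi[e]|\lesssim|e|_-. \tag{3.4}$$

Let $\mathcal N$ be the weak Neumann operator, defined on each interval by $\mathcal Nf(\chi)=\int f_s\chi_s\,ds$. For $0<h\le h_0$, where $h_0\le1$ is a small constant, let $K_h=(1+h^2\mathcal N)^{-1}$. This operator is convolution with $e^{-|s|/h}/2h$ after even periodic extension. Its kernel $K_h(s,s')$ is symmetric, nonnegative, of integral one and at most $C/h$. It is at least $c/h$ when $s,s'$ lie in the same interval and $|s-s'|\le h$. Also
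$$f-K_hf=h^2K_h\mathcal Nf,\qquad \|f-K_hf\|_{L^1}\lesssim h\|f_s\|_{L^1},\qquad \|f\|_\infty\le2\|K_hf\|_\infty+Ch^2\|f_{ss}\|_\infty. \tag{3.5}$$
The last inequality follows from $\|f-K_hf\|_\infty\le h\|f_s\|_\infty$ and $\|f_s\|_\infty\le\|f\|_\infty/2h+4h\|f_{ss}\|_\infty$.

Define
$$Q_h(e)=\min_{u\in L^2(S\cup P)}\big[\Omega(e-u)+h^2\langle\omega u,u\rangle\big],\qquad F_k(h)=Q_h(e_k)+\tfrac12\langle\sigma^*,e_k\rangle,$$
$$x_k(h)=\big\|K_h|\sigma_k|\big\|_{L^\infty(S)}+\frac{\log k}k,\qquad D_k(h)=2\iint_{\bar v_k(s)\ne\bar v_k(s')}\omega(s)K_h(s,s')|\sigma_k(s')|\,ds\,ds'.$$
By (3.2),
$$x_k(h)\lesssim\frac{\log k}{kh}. \tag{3.6}$$

**Lemma 3.2** Let $b_k(h)=h^2x_k(h)+x_k(h)^{3/2}+h\Delta_k$. For $k\ge k_0$,
$$F_{k+1}(h)\le(1-\alpha_k)F_k(h)-\alpha_kD_k(h)+C\alpha_kb_k(h), \tag{3.7}$$
$$0\le F_k(h)\lesssim\Delta_k\lesssim F_k(h)+h^{-2}x_k(h)\frac{\log k}k. \tag{3.8}$$

**Proof.** We drop the index $k$ and write $x=x_k(h)$. The minimizer $u$ in $Q_h(e)$ satisfies $A(e-u)=h^2\omega u$ on $S\cup P$. The bilinear form of $Q_h$ is $Q_h(e,g)=\langle Ae-Au,g\rangle$.

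We first bound $u$. By Lemma 2.1(i), $\mathcal NAu=u\,dt+\mu$, where the measure $\mu$ consists of $\tilde\xi[u]\,ds$ and of atoms at the ends of $S$. The primitive of $u$ is constant on each component of $B$, so its values at these ends are $O(|u|_-)$. Thus $\|\mu\|\lesssim|u|_-$, and
$$Au=K_hAe+h^2K_h\mu\quad\text{on }S. \tag{3.9}$$
On $P$ we have $Au=Ae-h^2u$. Lemma 2.3 and (3.2) now give $|u|_-\lesssim x+h|u|_-$. For $h_0$ small, it follows that
$$|u|_-+\|\mu\|+\|Au\|_\infty\lesssim x.$$

From (3.9), (3.2) and (3.6) we also get $\|Au\|_{L^1(S\cup P)}\lesssim(\log k)/k$. Since $\|u\|_{L^2}^2\lesssim h^{-2}Q_h(e)$,
$$\Omega(e)\le2\Omega(e-u)+2\langle Au,u\rangle\lesssim Q_h(e)+h^{-2}\|Au\|^2_{L^2(S\cup P)}\lesssim Q_h(e)+h^{-2}x\frac{\log k}k.$$
Together with $0\le Q_h(e)\le\Omega(e)$, this proves (3.8).

Next we bound $Q_h(e,g)$ from below. Put $l=-\langle\sigma^*,g\rangle=\int_B|\sigma^*||g|$.

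The set $P$ contributes $O(h^2x)$. On $B$ we write $Ae-Au=\sigma-\sigma^*-\rho-Au$ and use $g\sigma\ge0$. The contribution of $B$ is then at least $l-Cx\|g\|_{L^1(B)}$.

By (3.9) and (3.5), the set $S$ contributes
$$\int_S\omega g\,(\sigma-K_h\sigma)\,ds+O(h\Delta+h^2x).$$
Since $g=v^*-\bar v$ and $-\bar v\sigma=|\sigma|$, this integral equals
$$\int_S\omega\,(K_h|\sigma|+\bar vK_h\sigma)\,ds+\int_S\omega\,(|\sigma|-K_h|\sigma|)\,ds+\int_S\omega v^*(\sigma-K_h\sigma)\,ds.$$
The first term is $D(h)$. By symmetry and (3.5), the other two are $h^2\int K_h|\sigma|\,d(\mathcal N\omega)$ and $h^2\int K_h\sigma\,d(\mathcal N(\omega v^*))$. Both are $O(h^2x)$, because $\omega$ and $v^*$ are smooth on $S$. Hence
$$Q_h(e,g)\ge D(h)+l-C\big(h^2x+h\Delta+x\|g\|_{L^1(B)}\big).$$

Taking $u=g1_{S\cup P}$ in the definition of $Q_h(g)$ gives $\alpha Q_h(g)\lesssim h^2x+x\|g\|_{L^1(B)}$. By (2.2) and Young's inequality, $x\|g\|_{L^1(B)}\le\delta l+C_\delta x^{3/2}$ for every $\delta>0$. Expanding $Q_h((1-\alpha)e-\alpha g)$ and using $2(1-\alpha)\ge1$, we find
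$$Q_h(e_{k+1})\le(1-\alpha)Q_h(e_k)-\alpha D(h)-\tfrac12\alpha l+C\alpha b(h).$$
Adding one half of $\langle\sigma^*,e_{k+1}\rangle=(1-\alpha)\langle\sigma^*,e_k\rangle+\alpha l$ gives (3.7). ∎

The next lemma says that a tall narrow peak of $\sigma_j$ forces $D_j$ to be large on average. The peak changes slowly with $j$, while the directions $\bar v_j$ near it must keep taking both signs.

**Lemma 3.3** There are constants $\Lambda,\Lambda_1$ with the following property. Let $k$ be large, let $J\subset[k/2,k]$ consist of $n$ consecutive integers, and let $0<h\le H\le h_0$ and $a\ge1$. Put $m=\lceil\Lambda a/H^2\rceil$, and suppose that $n\ge k/4$ or $n\ge m$. Then
$$\#\Big\{j\in J:x_j(h)>\frac{\Lambda_1a}k\Big\}\lesssim\#\Big\{j\in J:x_j(H)>\frac ak\Big\}+\frac{k}{a\max(h,\sqrt{a/k})}\sum_{j\in J}D_j(H). \tag{3.10}$$

**Proof.** Call $j$ *good* if $x_j(H)\le a/k$, and *bad* otherwise. We shall first choose $\Lambda$ large and $h_0,c_1\le1/4$ small, then $c_2$ small, and finally $\Lambda_1$.

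If $m>c_1k$, then $H^2\lesssim a/k$. By (3.5), every good $j$ has $\sup_S|\sigma_j|\lesssim a/k$, and (3.10) holds for $\Lambda_1$ large.

Suppose now that $m\le c_1k$, so that $m\le n$. Divide $J$ into windows of between $m$ and $2m$ consecutive integers. Call a window *regular* if it has at most $c_2m$ bad indices. The bad indices and the irregular windows are accounted for by the first term on the right of (3.10). Fix a regular window $W$.

*(a) The peaks persist.* For $i,j\in W$, Lemma 2.1(iii) gives $\|\sigma_i-\sigma_j\|_{W^{2,\infty}}\lesssim m/k$. If both indices are good, (3.5) yields
$$\sup_{S\cup P}|\sigma_i-\sigma_j|\le C_1\Lambda a/k\le C_1H^2m/k. \tag{3.11}$$

*(b) Both signs occur.* Given $s'\in S$, choose an interval of length $H$ in $S$ containing $s'$. Choose a smooth $\chi\ge0$ supported in its interior, with $\int\chi\,ds=1$, $\chi\lesssim H^{-1}$ and $|\chi_{ss}|\lesssim H^{-3}$. By (3.4),
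$$\langle e,\chi\rangle=-\int\chi_{ss}\,Ae\,ds+O(|e|_-). \tag{3.12}$$
For $e=e_j$ with $j$ good, the integral is $O(H^{-2}x_j(H))=O(m/\Lambda k)$.

Let $i_0<i_1$ be the first and last good indices of $W$, so that $i_1-i_0\ge m/2$. Put $\bar e=e_{i_1}-e_{i_0}$. Then $\bar e$ and $A\bar e$ are $O(m/k)$ everywhere, and $A\bar e=O(H^2m/k)$ on $S\cup P$ by (3.11).

Since $\|g_i\|_{L^1(B)}+\|e_i\|_{L^1(B)}\to0$, we also have $\|\bar e\|_{L^1(B)}=o(1)\,m/k$, where $o(1)$ refers to $k\to\infty$. Therefore $\Omega(\bar e)\lesssim(H^2+o(1))(m/k)^2$. By (A2), $|\bar e|_-\lesssim(H+o(1))\,m/k$, and (3.12) gives
$$|\langle\bar e,\chi\rangle|\lesssim(\Lambda^{-1}+h_0+o(1))\,m/k.$$
Applying (3.12) to $e_{i_0}$, and using $e_i-e_{i_0}=O(m/k)$, we also get $|\langle e_i,\chi\rangle|\lesssim c_1+o(1)$ for $i\in W$. As $\bar e=-\sum_{i_0\le i<i_1}\alpha_i(g_i+e_i)$, we conclude that
$$\Big|\sum_{i_0\le i<i_1}\alpha_i\langle g_i,\chi\rangle\Big|\lesssim(\Lambda^{-1}+h_0+c_1+o(1))\frac mk. \tag{3.13}$$

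Let $|v^*|\le1-\delta_0$ on $S$. For each sign $\iota=\pm1$ we have $\iota g_i\ge\delta_0-2\cdot1_{\{\bar v_i=\iota\}}$ on $S$. Choose $\Lambda,h_0,c_1$ so that the factor in (3.13) is small. Then $\sum_{i\in W}\int_{\{\bar v_i=\iota\}}\chi\,ds\ge cm$, with $c$ independent of $c_2$. Take $c_2\le c/2$ and discard the bad indices. Since $\chi\lesssim K_H(\cdot,s')$,
$$\sum_{i\in W\ \mathrm{good}}\ \int_{\{\bar v_i=\iota\}}K_H(s,s')\,ds\gtrsim m\qquad\text{for all } s'\in S,\ \iota=\pm1. \tag{3.14}$$

*(c) Counting.* Put $\lambda=2C_1\Lambda a/k$ and $\Lambda_1\ge4C_1\Lambda+1$. Let $j\in W$ be good, with $x_j(h)>\Lambda_1a/k$. Then $\|K_h|\sigma_j|\|_\infty>2\lambda$, so
$$T_j:=\int_{S\cap\{|\sigma_j|\ge\lambda\}}|\sigma_j|\,ds\gtrsim h\lambda.$$
Also $M:=\sup_S|\sigma_j|>2\lambda$. Since $\sigma_j''$ is bounded, $|\sigma_j'|\lesssim\sqrt M$ on $S$. Hence $|\sigma_j|\ge M/2$ on an interval of length $\gtrsim\sqrt M$, and $T_j\gtrsim\lambda^{3/2}$ as well.

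At a point where $|\sigma_j|\ge\lambda$, (3.11) shows that every good $\sigma_i$ with $i\in W$ has the same sign as $\sigma_j$ and at least half its size. By (3.14),
$$\sum_{i\in W}D_i(H)\gtrsim mT_j\gtrsim m\,\frac ak\max(h,\sqrt{a/k}).$$
A window has at most $2m$ indices, so (3.10) follows by summing over the regular windows. ∎

**Lemma 3.4** Suppose that $\Delta_j\lesssim j^{-3/2+\beta}$, where $0<\beta\le1/2$. Let $X(h)$ be the mean of $(kx_j(h))^{3/2}$ over the integers $j\in J$. For every $\varepsilon>0$:

(i) if $J=[k/2,k]$ and $1/k\le h\le h_0$, then $X(h)\lesssim k^\varepsilon\big(1+\min(k^\beta,\,k^{7\beta/6-5/12}/h)\big)$;

(ii) if $J=[k-k^{5/6},k]$ and $k^{-1/4}\le h\le h_0$, then $X(h)\lesssim k^{7\beta/6+\varepsilon}$.

**Proof.** Let $n$ be the number of integers in $J$. Sum (3.7) over $J$ and use $F_j\lesssim\Delta_j$ at the first index. This gives
$$\frac kn\sum_{j\in J}D_j(H)\lesssim\frac{k^{1/2+\beta}}n+H^2X(H)^{2/3}+k^{-1/2}X(H), \tag{3.15}$$
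where the term $H\Delta_j$ of $b_j(H)$ has been absorbed in the first term.

The interpolation inequality $\|f\|_\infty^3\lesssim\|f\|_{L^1}\|f\|_{H^1}^2$, applied to $Ae_j$ on $S$, and (3.6) give
$$kx_j(h)\lesssim\log k\cdot\min(1/h,\ k^{1/6+\beta/3}). \tag{3.16}$$

Let $N=k^\delta$, with $\delta>0$ small, and let $h\le H\le\min(Nh,h_0)$. Multiply (3.10) by $a^{3/2}/n$ and sum over $a=1,2,4,\dots$ up to the bound (3.16). In case (ii) Lemma 3.3 applies because $m\lesssim k^{3/4}\log k$. We obtain
$$X(h)\lesssim X(H)+\Theta(h)\log k\cdot\frac kn\sum_{j\in J}D_j(H),\qquad \Theta(h):=\min\big(k^{1/2},\,h^{-3/2},\,k^{1/12+\beta/6}/h\big).$$
Now $\Theta(h)H^2\le N^2$, $\Theta(h)k^{-1/2}\le1$ and $N^2X^{2/3}\le X+N^6$. Inserting (3.15) therefore yields
$$X(h)\lesssim\log k\,\Big(X(H)+N^6+\Theta(h)\frac{k^{1/2+\beta}}n\Big).$$
By (3.6), $X(h_0)\lesssim(\log k)^{3/2}$. At most $\lceil1/\delta\rceil$ applications of the last inequality lead from $h_0$ to $h$, and $\Theta$ is nonincreasing. Hence
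$$X(h)\lesssim k^{7\delta}\big(1+\Theta(h)k^{1/2+\beta}/n\big),$$
which gives both statements. ∎

**Proof of Theorem 3.1.** (i) By (3.2), the hypothesis of Lemma 3.4 holds with $\beta=1/2$. We show that if it holds with $\beta$, then
$$\Delta_k\lesssim k^{-3/2+5\beta/6+\varepsilon}\quad\text{for every }\varepsilon>0. \tag{3.17}$$
Iterating this implication proves (i). Below, $\varepsilon$ is an arbitrarily small exponent that may change from line to line. Put $h_1=k^{-1/4}$, $h_2=k^{-1/6}$ and $J=[k-k^{5/6},k]$.

First we bound $F_j(h_1)$ for $j\in J$. For $k^{1/4}\le k'\le k$, Lemma 3.4(i) gives
$$\sum_{k'/2\le i\le k'}i\,b_i(h_1)\lesssim k^\varepsilon\big(k^{1/2}+k^{1/3+7\beta/6}\big).$$
The indices $i\le k^{1/4}$ contribute $O(k^{1/2})$ to the same sum. Since $7\beta/6-1/6\le5\beta/6$, it follows from (3.7) and (3.1) that
$$F_j(h_1)\lesssim k^{-3/2+5\beta/6+\varepsilon}\qquad(j\in J).$$

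Next, by Lemma 3.4(ii), some $j\in J$ satisfies $kx_j(h_1)\lesssim k^{7\beta/9+\varepsilon}$. For this $j$, (3.8) gives $\Delta_j\lesssim k^{-3/2+5\beta/6+\varepsilon}$.

Finally we pass from $j$ to $k$ at the coarser scale $h_2$. By (3.7), (3.8) and Lemma 3.4(ii),
$$F_k(h_2)\lesssim\Delta_j+k^{-1/6+\varepsilon}\big(h_2^2k^{-1+7\beta/9}+k^{-3/2+7\beta/6}+h_2k^{-3/2+\beta}\big)\lesssim k^{-3/2+5\beta/6+\varepsilon}.$$
By (3.8) and (3.6), $\Delta_k\lesssim F_k(h_2)+h_2^{-3}k^{-2}\log^2k$. This proves (3.17).

(ii) We now know that $\Delta_k\lesssim k^{-3/2+\varepsilon}$. The estimate on $B$ follows from (2.2), and the estimate on $P$ from (A2).

Put $M_j=\sup_S|\sigma_j|+1/j$. Lemma 3.4(i), with $h=1/k$ and $\beta$ small, and (3.5) give
$$\sum_{j\le k}jM_j\lesssim k^{1+\varepsilon}. \tag{3.18}$$
Fix an interval $[s_0,s_1]$ of $S$, and put
$$\phi=(s-s_0)(s_1-s),\qquad \psi_k=-(Ae_k)_{ss},\qquad E_k=\int\phi\kappa\psi_k^2\,ds.$$
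By (3.4), $\int\phi e_k^2\lesssim E_k+\Delta_k$ and
$$E_{k+1}\le(1-\alpha_k)^2E_k-2\alpha_k(1-\alpha_k)\int\phi\psi_k\big(g_k+\kappa\tilde\xi[g_k]\big)\,ds+C\alpha_k^2.$$
We bound the integral from below, using $\psi_k=-(\sigma_k)_{ss}+(\rho_k)_{ss}$ and $g_k=v^*-\bar v_k$.

Kato's inequality states that $|\sigma_k|_{ss}\ge(\sigma_k)_{ss}\operatorname{sgn}\sigma_k$ as measures. Also $(\sigma_k)_{ss}=0$ almost everywhere on $\{\sigma_k=0\}$. Since $\phi$ vanishes at the ends, two integrations by parts give
$$\int\phi\,(\sigma_k)_{ss}\,\bar v_k\,ds\ge-CM_k.$$
The functions $\phi v^*$ and $\phi\kappa\tilde\xi[g_k]$ are bounded in $W^{2,\infty}$ and vanish at the ends. So $\int\phi v^*(\sigma_k)_{ss}$ and $\int\phi\psi_k\kappa\tilde\xi[g_k]$ are $O(M_k)$. By Lemma 2.1(ii),
$$\int\phi\,|(\rho_k)_{ss}\,g_k|\,ds\le C\big(\Delta_k+\Delta_k^{1/2}E_k^{1/2}\big)\le\tfrac12E_k+C/k.$$
Altogether $E_{k+1}\le(1-\alpha_k)E_k+C\alpha_kM_k$. By (3.1) and (3.18), $E_k\lesssim k^{-1+\varepsilon}$. The Cauchy-Schwarz inequality on $\{\phi>1/k\}$ now gives
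$$\int_{s_0}^{s_1}|e_k|\,ds\lesssim\frac1k+\Big(\log k\int\phi e_k^2\,ds\Big)^{1/2}\lesssim k^{-1/2+\varepsilon}.$$
This proves (ii).

If $G$ is convex, $v^*$ is its only minimizer by Lemma 2.2. Convexity, (3.3) and (3.1) give $G(v_k)\to G(v^*)$, and so $v_k\to v^*$ by compactness. ∎

## 4 An example showing that the exponents are optimal

Let $I=[0,2]$ and $\nu=1$. The state equation and the cost are
$$y'=v,\qquad y(0)=\tfrac32+25p,$$
$$G=\frac12\int_0^2\Big(y-\frac t2\Big)^2dt+\frac12(y(2)-1)^2+\frac12p^2-\frac{75}4p.$$
Take $p^*=0$, $v^*=-1$ on $[0,1)$ and $v^*=1/2$ on $[1,2]$. Then $\sigma^*=\frac34(1-t)^2$ on $[0,1]$, and $\sigma^*=0$ on $[1,2]\cup P$. For $e=v-v^*$,
$$G(v)-G(v^*)=\langle\sigma^*,e\rangle+\tfrac12\Omega(e),\qquad \Omega(e)=\int_0^2(25p+Y)^2dt+(25p+Y(2))^2+p^2.$$
So (A1) and (A2) hold, $G$ is convex, and Theorem 3.1 applies from every initial control.

We now allow other steps in Step 3 of the Algorithm. They may depend on the iterates in any way.

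**Theorem 4.1** Consider the above problem.

(i) Suppose either that $\alpha_k=2/(k+2)$, or that the $\alpha_k\in[0,1)$ are arbitrary and $v_0\ne v^*$ on a subset of $[0,1]$ of positive measure. Then
$$\limsup_{k\to\infty}k^{3/2}\big(G(v_k)-G(v^*)\big)>0,\qquad\limsup_{k\to\infty}k^{1/2}\|v_k-v^*\|_{L^1(I\cup P)}>0.$$

(ii) Suppose that $v_0\neq v^*$ on such a subset and that $G(v_0)-G(v^*)<1/8$. Let the steps $\alpha_k\in(0,1]$ satisfy, for some $b\in(0,1)$, the Armijo inequality
$$G(v_{k+1})-G(v_k)\le b\,\alpha_k\langle\sigma_k,\bar v_k-v_k\rangle.$$
Then $G(v_k)-G(v^*)$ is not $O(k^{-1-\delta})$ for any $\delta>0$.

**Proof.** (i) Let $Y_k$ be the primitive of $v_k-v^*$, and $r_k=\|Y_k\|_\infty+|p_k|$. Then $r_k\le\|v_k-v^*\|_{L^1(I\cup P)}$. Since $Y_k$ is $2$-Lipschitz, we also have $r_k^3\lesssim G(v_k)-G(v^*)$. It suffices to derive a contradiction from $r_k=o(k^{-1/2})$.

From $p_{k+1}-p_k=\alpha_k(\pm1-p_k)$ we get $\alpha_k\to0$. We claim that $\sum_{j<k}\alpha_j\gtrsim\log k$. This is clear for the steps $2/(k+2)$. In the other case it follows from
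$$Y_k(1)\ge Y_0(1)\prod_{j<k}(1-\alpha_j),\qquad Y_0(1)>0.$$
Hence there are $c_0>0$ and infinitely many $k$ such that $\tau:=\sum_{k\le j<2k}\alpha_j\ge c_0$. Fix such a large $k$ and put $\varrho=(c_0/k)^{1/2}$.

We have $\sigma_j(t)=\int_t^2(y_j(s)-s/2)\,ds+y_j(2)-1$. Thus $\sigma_{j+1}(1)-\sigma_j(1)$ equals $\alpha_j$ times a number within $8$ of $50(\pm1-p_j)$. Therefore
$$40\alpha_j\le|\sigma_{j+1}(1)-\sigma_j(1)|\le60\alpha_j.$$
Call $j\in[k,2k)$ *central* if $|\sigma_j(1)|\le\varrho^2$, and let $\tau_c$ be the sum of the central steps. For successive central indices $j<j'$,
$$40\alpha_j\le2\varrho^2+60\sum_{j<i<j'}\alpha_i.$$
Summation gives $40(\tau_c-o(1))\le2c_0+60(\tau-\tau_c)$, and so $\tau_c\le0.62\,\tau+o(1)$.

For $|t-1|\le\varrho$ we have $|\sigma_j(t)-\sigma_j(1)|\le\frac34\varrho^2+25r_j\varrho<\varrho^2$. So $\bar v_j$ is constant on this interval unless $j$ is central. Define
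$$\lambda(v)=\frac1\varrho\Big(\int_1^{1+\varrho}v\,dt-\int_{1-\varrho}^1v\,dt\Big).$$
Then $\lambda(\bar v_j)\le2$ for central $j$, and $\lambda(\bar v_j)=0$ for the other indices. Hence
$$\sum_{k\le j<2k}\alpha_j\lambda(\bar v_j)\le1.24\,\tau+o(1).$$
On the other hand, $\lambda(v_j)=3/2+O(r_j/\varrho)=3/2+o(1)$ for $k\le j\le2k$. By Step 4, the same sum equals
$$\lambda(v_{2k})-\lambda(v_k)+\sum_{k\le j<2k}\alpha_j\lambda(v_j)=\big(\tfrac32+o(1)\big)\tau.$$
This is a contradiction.

(ii) We adapt the argument of Canon and Cullum [6]. The cost does not increase, and $G(v_k)-G(v^*)\ge p_k^2/2$. So $|p_k|<1/2$ for all $k$. It follows that $\alpha_k<1$ and $\Omega(\bar v_k-v_k)\ge1/4$.

Since $G$ is quadratic, the Armijo inequality gives $|\langle\sigma_k,\bar v_k-v_k\rangle|\ge\alpha_k/8$. Consequently $G(v_k)-G(v_{k+1})\ge b\alpha_k^2/8$. If the cost error were $O(k^{-1-\delta})$, the Cauchy-Schwarz inequality would give $\sum_{k\le j<2k}\alpha_j\lesssim k^{-\delta/2}$, and hence $\sum\alpha_j<\infty$. But then
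$$G(v_k)-G(v^*)\ge\langle\sigma^*,v_k-v^*\rangle\ge\langle\sigma^*,v_0-v^*\rangle\prod_{j\ge0}(1-\alpha_j)>0$$
for all $k$, a contradiction. ∎

We do not know whether $\varepsilon$ can be removed from Theorem 3.1, or whether the lower bounds can be realized without a control parameter.
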